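# Supervised Oracle Bounds for Adversarial Contrastive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for adversarial contrastive learning bound the downstream adversarial risk by a contrastive surrogate risk. The surrogate can be uninformative even when the hypothesis class contains a perfectly robust representation. We replace it by the best *supervised* adversarial risk in the class, with leading constant one. Our bound uses the same unlabeled data, holds for all downstream tasks at once, and allows any attack and any bounded loss. With $C$ latent classes and constant accuracy, the representation for binary tasks concatenates $\exp(\widetilde O(C))$ members of the class, and a task needs $\widetilde O(C)$ labels however complex the class is. Blocks of $2t$ similar points reduce $C$ to $C^{1/t}$ in both places, and this exponent is optimal for the number of labels. We also show that large width is a price of robustness. Without an attack, $C$ features suffice for Bayes-optimal classification. Under an arbitrarily small $\ell_\infty$ attack, a representation learned from pairs may need $\exp(\Omega(\sqrt C))$ features to compete even with linear models.

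**Keywords:** Robustness, Adversarial learning, Contrastive learning, Oracle inequality, Rademacher complexity.

## 1 Introduction

Small perturbations of the input can change the prediction of a neural network (Szegedy et al., 2014), and learning to resist them can take many more labels than ordinary learning (Schmidt et al., 2018). Adversarial contrastive learning (ACL) tries to pay this cost in unlabeled data. It trains a robust representation on pairs of similar points and leaves only a linear head to be fitted with labels (Kim et al., 2020; Jiang et al., 2020).

Zou and Liu (2023) proved the basic guarantee for this approach. Their main theorem has the form
$$\text{downstream adversarial risk}\ \le\ \text{best surrogate risk in the class}\ +\ \text{estimation error}.$$
Later work reduced the estimation error (Wen et al., 2024; Ghanooni et al., 2024). The first term has remained, and more data does not shrink it. In the surrogate, the attacker sees the sampled positive and negative points, so it can exploit directions that no downstream classifier needs. Example 1 shows that this alone can make the bound trivial.

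We remove the surrogate. Our results are as follows.

1. From the same unlabeled sample, we learn one representation whose adversarial risk on every task approaches that of the best classifier in the class for that task (Theorem 3). The latent classes need not be separated or identifiable, and the loss need not be convex.
2. Blocks of $2t$ similar points reduce the logarithm of the width, and the number of downstream labels, from about $C$ to about $C^{1/t}$ (Theorem 6).
3. Under attack, no narrow representation can have such a guarantee, even with unlimited unlabeled data (Theorem 11). The exponent $1/t$ for labels and the worst-case rate in the number of pairs are optimal (Proposition 13).

The improvement has costs. Our learner returns a wide concatenation of members of the class, it selects the head instead of using class means, and it is not computationally efficient. For the usual classes, its error from $M$ pairs is $O(M^{-1/2})$ on each fixed problem but $O(M^{-1/4})$ uniformly. The lower bounds show that large width is necessary, and that the slower uniform rate is necessary when labels are few.

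Section 2 reviews earlier work and §3 fixes the setting. Section 4 states the upper bounds, §5 applies them to linear models and neural networks, and §6 gives the lower bounds. Proofs are in Appendix A.

## 2 Related Work

**Adversarial Robustness.** Yin et al. (2019) and Xiao et al. (2024) bound the Rademacher complexity of supervised adversarial losses. This is the complexity that enters our theorems. Montasser (2026) and Hanneke and Shaeiri (2026) show that improper learners can learn VC classes robustly with a number of labels linear in the VC dimension. In our setting the number of labels does not depend on the class. Our width lower bound uses the observation of Tsipras et al. (2019) that an $\ell_\infty$ attack can erase a signal spread over many weak features. It also uses hidden-direction distributions of the kind studied by Diakonikolas et al. (2017).

**Contrastive Learning.** Saunshi et al. (2019) introduced the latent class model. They show that contrastive risk minimization need not compete with the best supervised representation, and they obtain competitive bounds under intraclass concentration. Lei et al. (2023) sharpen the estimation error, and Li et al. (2026) prove consistency for retrieval. Lee et al. (2021) and Tosh et al. (2021) show that sufficiently rich self-supervised features support near-optimal linear prediction. None of these works considers an attack. Theorem 11 shows that the low-dimensional form of the last phenomenon fails under attack.

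Conditionally independent views are known to reduce the need for labels in co-training (Blum and Mitchell, 1998; Balcan and Blum, 2010). Steinhardt and Liang (2016) estimate risks from three views under a rank condition. Identifying a general $C$-component mixture takes $2C-1$ views (Vandermeulen and Scott, 2019), so our learner does not attempt identification. It follows the cover-then-select scheme of Benedek and Itai (1991), in a metric estimated from pairs. The exponent in our block theorem has the same algebraic origin as the small covers of Diakonikolas and Kane (2020) for near-zero sets of polynomials.

**Adversarial Contrastive Learning.** The closest work is Zou and Liu (2023). Wen et al. (2024) and Ghanooni et al. (2024) obtain estimation errors logarithmic in the number of negatives. Tran et al. (2023) bound the robust supervised loss by InfoNCE-type quantities. All of these bounds have a contrastive risk as their benchmark. To our knowledge, ours is the first with the supervised adversarial risk as its benchmark.

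## 3 Problem Setup

### 3.1 Basic Contrastive Learning Settings

A *model* consists of $C\ge2$ latent classes $c$, with probabilities $\rho_c>0$ and distributions $\mathcal D_c$ on a domain $\mathcal X$. Write $\mathcal D_c\phi=\int\phi\,d\mathcal D_c$ and $\tau=\sum_c\rho_c^2$.

An *$s$-block* is obtained by drawing $c\sim\rho$ and then $s$ independent points from $\mathcal D_c$. The class is not observed. A similar pair $(x,x^+)$ is a 2-block, and a negative $x^-$ is an independent 1-block. The sample $\mathcal S$ contains $M$ independent blocks $(x_{j1},\dots,x_{js})$. Our algorithms do not use negatives. As usual, we assume that all suprema and selections are measurable.

### 3.2 Evaluation Metric for Representations

An attack assigns a nonempty set $\mathcal U(x)$ to each point. A task $\mathcal T$ consists of distinct classes $c_0,\dots,c_k$ and label probabilities $\pi_0,\dots,\pi_k$. Let $\mathcal F$ be a class of maps into $\mathbb R^n$, let $\mathcal W\subseteq\mathbb R^{(k+1)\times n}$ be a set of heads, and let $\ell:\mathbb R^k\to[0,\infty)$ be a loss. For a classifier $\theta=(f,W)$ and a label $y$, put
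$$\phi_{\theta,y}(x)=\frac1B\sup_{x'\in\mathcal U(x)}\ell\Big(\big\{(Wf(x'))_y-(Wf(x'))_{y'}\big\}_{y'\ne y}\Big),\qquad \widetilde L(\mathcal T,\theta)=B\sum_{y=0}^k\pi_y\,\mathcal D_{c_y}\phi_{\theta,y}.$$
We assume that $B$ bounds the loss on $\Theta=\mathcal F\times\mathcal W$, so that $\phi_{\theta,y}\in[0,1]$ for $\theta\in\Theta$.

Following Zou and Liu (2023), the adversarial supervised risk of a representation $g$, of any dimension, is
$$\widetilde L_{sup}(\mathcal T,g)=\inf_W\widetilde L(\mathcal T,(g,W)),$$
where $W$ ranges over all matrices. Our benchmark is
$$\mathrm{OPT}(\mathcal T)=\inf_{\theta\in\Theta}\widetilde L(\mathcal T,\theta).$$
This is the risk of adversarial training over $\Theta$ with unlimited labels for $\mathcal T$.

A *random binary task* has uniform labels and classes $(c_0,c_1)\sim\rho^2$ conditioned on $c_0\neq c_1$. We write $\widetilde L_{sup}(g)$ and $\mathrm{OPT}$ for averages over this task. We write $\widetilde L^\mu_{sup}(f)$ for the average risk of the mean classifier, whose rows are $\mathcal D_{c_y}f$.

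### 3.3 The Surrogate Bound

For $k=1$, define
$$\widetilde L_{sun}(f)=\mathbb E\sup_{x'\in\mathcal U(x)}\ell\big(f(x')^T(f(x^+)-f(x^-))\big),\qquad \mathrm{Sur}(f)=\frac{\widetilde L_{sun}(f)-\tau\ell(0)}{1-\tau}.$$
Let $f_{\rm A}\in\mathcal F$ minimize the empirical version of $\widetilde L_{sun}$. For a convex loss bounded by $B$, the main theorem of Zou and Liu (2023) states that, with probability at least $1-\delta$,
$$\widetilde L_{sup}(f_{\rm A})\le\widetilde L^\mu_{sup}(f_{\rm A})\le\inf_{f\in\mathcal F}\mathrm{Sur}(f)+\frac{AG_M}{1-\tau}.\tag{1}$$
Here $AG_M=O\big(\mathcal R_{\mathcal S}(\mathcal G)/M+B\sqrt{\ln(1/\delta)/M}\big)$, and $\mathcal R_{\mathcal S}(\mathcal G)$ is the unnormalized Rademacher complexity of the surrogate losses.

They also prove $\widetilde L^\mu_{sup}(f)\le\mathrm{Sur}(f)$. Hence, whenever $\mathcal W$ contains the mean classifiers,
$$\mathrm{OPT}\le\inf_{f\in\mathcal F}\widetilde L^\mu_{sup}(f)\le\inf_{f\in\mathcal F}\mathrm{Sur}(f).\tag{2}$$

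**Example 1.** Take two equally likely classes $c=\pm1$ and points $x=(c,4e_i)\in\mathbb R^m$, where $i$ is uniform on $\{1,\dots,m-1\}$ and $m\ge11$. Use the hinge loss $\ell(v)=(1-v)_+$, the $\ell_2$ attack of radius $1/2$, and $\mathcal F=\{0,\mathrm{id}\}$.

The class means differ by $(2,0)$, so $\widetilde L^\mu_{sup}(\mathrm{id})=0$. With probability at least $0.7$, the points $x,x^+,x^-$ have distinct indices. The attacker can then push $x'^T(x^+-x^-)$ to $2-2\sqrt2$ or below. Thus $\widetilde L_{sun}(\mathrm{id})>1.2$, while $\widetilde L_{sun}(0)=1$. With probability tending to one, $f_{\rm A}$ is the zero map, whose downstream risk is 1. The gap is caused by the attack: without it, $\mathrm{Sur}(\mathrm{id})=O(1/m)$.

## 4 Theoretical Analysis for Adversarial Contrastive Learning

Our algorithms produce a list $\theta_i=(f_i,W_i)\in\Theta$, $i\le N$, and return $\widehat f=(f_1,\dots,f_N)$. A list covering all of $\Theta$ would reach $\mathrm{OPT}$ trivially, but it would leave the whole learning problem to the downstream stage. We need a bound on $N$ that does not depend on $\mathcal F$, the input dimension or the attack.

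Let $\Phi$ consist of the constant function $1$ and all $\phi_{\theta,y}$ with $\theta\in\Theta$. With independent random signs $\sigma_j$, define
$$\mathcal R_{\mathcal S}(\Phi)=\max_{i\le s}\ \mathbb E_\sigma\sup_{\phi\in\Phi}\sum_{j=1}^M\sigma_j\phi(x_{ji}),\qquad \Delta_s=(2s)^{3/2}\frac{\mathcal R_{\mathcal S}(\Phi)}M+3\sqrt{\frac{\ln(4/\delta)}{2M}}.$$
The supremum over the attack is already inside each $\phi$, which is a function of one point. Products of such functions over a block therefore give unbiased information about supervised adversarial risks. Put
$$\widehat{\mathsf E}[\phi_1,\dots,\phi_s]=\frac1M\sum_{j=1}^M\prod_{i=1}^s\phi_i(x_{ji}),\qquad \mathsf E[\phi_1,\dots,\phi_s]=\sum_c\rho_c\prod_{i=1}^s\mathcal D_c\phi_i.$$

**Lemma 2** (proof in Appendix A.1). *With probability at least $1-\delta$, we have $|\widehat{\mathsf E}[\phi_1,\dots,\phi_s]-\mathsf E[\phi_1,\dots,\phi_s]|\le\Delta_s$ for all $\phi_1,\dots,\phi_s\in\Phi$.*

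### 4.1 Pairs of Similar Points

For $s=2$, define
$$\widehat{\operatorname{dist}}(\theta,\theta')=\max_y\sup_{\psi\in\Phi}\big|\widehat{\mathsf E}[\phi_{\theta,y},\psi]-\widehat{\mathsf E}[\phi_{\theta',y},\psi]\big|.$$

> **Algorithm 1.** Choose any $\Delta\ge\Delta_2$ and start with an empty list. While some $\theta\in\Theta$ has $\widehat{\operatorname{dist}}$ greater than $3\Delta$ from every member of the list, add it.

The loop terminates because $\widehat{\operatorname{dist}}$ is totally bounded.

**Theorem 3** (proof in Appendix A.2). *There is a finite $\kappa$, depending only on the model and $\Phi$, such that the following holds with probability at least $1-\delta$. Algorithm 1 returns $N\le\lceil1/\Delta\rceil^{(k+1)C}$ classifiers, and for every $(k+1)$-way task $\mathcal T$,*
$$\widetilde L_{sup}(\mathcal T,\widehat f)\le\min_{i\le N}\widetilde L(\mathcal T,\theta_i)\le\mathrm{OPT}(\mathcal T)+B\sum_{y=0}^k\pi_y\min\Big\{\sqrt{10\Delta/\rho_{c_y}},\ 5\kappa\Delta\Big\}.\tag{3}$$
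*In particular, for $k=1$,*
$$\widetilde L_{sup}(\widehat f)\le\mathrm{OPT}+\frac B{1-\tau}\min\Big\{\sqrt{10C\Delta},\ 5\kappa\Delta\Big\}.\tag{4}$$

**Remark 4.** By (2), the leading term of (4) is at most that of (1). In Example 1 it is 0 instead of 1. With $\Delta=\Delta_2$, the algorithm needs no knowledge of $C$, $\rho$ or $\kappa$. If $f_{\rm A}$ is appended to $\widehat f$, then with probability at least $1-2\delta$ the risk $\widetilde L_{sup}(\widehat f)$ obeys the smaller of the bounds (1) and (4).

For $k$ negatives, the bound of Zou and Liu (2023) multiplies the surrogate risk by at least $(1-1/C)^{-k}$ when $\rho$ is uniform. Inequality (3) has coefficient one for every $k$, and it holds task by task.

The head can be found with few labels.

**Corollary 5** (proof in Appendix A.2). *Given a list of size $N$ and $M_0$ fresh labeled examples from $\mathcal T$, let $\widehat\theta$ minimize the empirical adversarial risk over the list. With probability at least $1-\delta$,*
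$$\widetilde L(\mathcal T,\widehat\theta)\le\min_{i\le N}\widetilde L(\mathcal T,\theta_i)+B\sqrt{2\ln(2N/\delta)/M_0}.$$

Let $\rho_{\min}=\min_c\rho_c$ and take $\Delta=\gamma^2\rho_{\min}/10$, which is allowed once $\Delta_2$ is this small. Then excess risk $2B\gamma$ needs only
$$M_0=O\Big(\gamma^{-2}\big[kC\ln\tfrac1{\gamma\rho_{\min}}+\ln\tfrac1\delta\big]\Big)$$
labels. The selected classifier belongs to $\Theta$, so only one member of $\mathcal F$ is evaluated at test time.

### 4.2 Blocks of Similar Points

Now let $s=2t$ and suppose that a number $0<\rho_0\le\rho_{\min}$ is known. We use the blocks to narrow down what a latent class can look like.

Consider polynomials $H$ in variables $(X_\phi)_{\phi\in\Phi}$, and let $|H|$ be the sum of the absolute values of the coefficients. For $\lambda:\Phi\to[0,1]$, let $H(\lambda)$ be the value at $X_\phi=\lambda(\phi)$. Each $\mathcal D_c$ is such a map $\lambda$. Extend $\widehat{\mathsf E}$ and $\mathsf E$ linearly to polynomials of degree at most $2t$, fixing an order of the factors in each monomial and padding with the function $1$. Call $\lambda$ *plausible* if
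$$\rho_0H(\lambda)^2\le\widehat{\mathsf E}[H^2]+\Delta_{2t}|H|^2\qquad\text{for all $H$ of degree at most $t$.}$$

> **Algorithm 2.** Given $\gamma\in(0,1]$, choose a maximal set $\Lambda$ of plausible maps whose pairwise sup-distances exceed $\gamma$. Partition $[0,1]^{k+1}$ into $\lceil1/\gamma\rceil^{k+1}$ cells of side at most $\gamma$. For each $(\lambda_0,\dots,\lambda_k)\in\Lambda^{k+1}$ and each cell, add to the list one $\theta\in\Theta$ with $(\lambda_y(\phi_{\theta,y}))_y$ in that cell, if one exists.

**Theorem 6** (proof in Appendix A.3). *With probability at least $1-\delta$, the following holds. If $\Delta_{2t}\le\frac{\rho_0}{20C}\big(\frac{\gamma}{32C}\big)^{2t}$, then Algorithm 2 returns a list with*
$$\ln N=O\big(k\,t\,C^{1/t}\ln^2(tC/\gamma)\big),$$
*and for every $(k+1)$-way task $\mathcal T$,*
$$\widetilde L_{sup}(\mathcal T,\widehat f)\le\min_{i\le N}\widetilde L(\mathcal T,\theta_i)\le\mathrm{OPT}(\mathcal T)+3B\gamma.$$
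*Suppose in addition that $t\ge2$ and that the maps $\mathcal D_c$ are linearly independent on $\Phi$. Then $N\le(C\lceil1/\gamma\rceil)^{k+1}$ once $\Delta_{2t}$ is below a positive threshold depending on the model, $\Phi$, $\rho_0$ and $\gamma$.*

**Remark 7.** In Zou and Liu (2023), blocks tighten the surrogate, which stays at or above the risk of the mean classifier. Here the benchmark is already $\mathrm{OPT}$ for pairs, and blocks reduce the width and the number of labels. At constant accuracy, four similar points bring the number of labels for a binary task to $\widetilde O(\sqrt C)$. Blocks of size $O(\ln C)$ make it polylogarithmic in $C$, although more blocks are then required.

## 5 Generalization Bounds for Example Hypothesis Classes

The class $\Phi$ is an ordinary supervised adversarial loss class, so standard arguments control it. Assume that $\ell$ is $\eta$-Lipschitz for the sup-norm.

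### 5.1 Linear Hypothesis Class

**Proposition 8** (proof in Appendix A.4). *Let $k=1$, let $\ell$ be non-increasing, and consider the $\ell_\infty$ attack of radius $\epsilon$ on $\mathcal X\subseteq[-1,1]^m$. Let $f(x)=Ux$, where the rows of $U$ have $\ell_1$-norm at most $w$. Let the rows of the heads have $\ell_1$-norm at most $A$. Then*
$$\mathcal R_{\mathcal S}(\Phi)\le\Big(1+\frac{2\eta Aw}B\big(\sqrt{2\ln(2m)}+\epsilon\big)\Big)\sqrt M.$$

### 5.2 Multi-layer Neural Network

Let $f(x)=U_d\,\varsigma(U_{d-1}\cdots\varsigma(U_1x))$ with $U_l\in\mathbb R^{h_l\times h_{l-1}}$ and $\|U_l\|_F\le M_l$. The activation $\varsigma$ is $L$-Lipschitz and $\varsigma(0)=0$. Suppose that all clean and perturbed inputs have Euclidean norm at most $X$, and that the rows of the heads have Euclidean norm at most $A$. Put
$$R=XL^{d-1}\prod_{l=1}^dM_l,\qquad P=(k+1)n+\sum_{l=1}^dh_lh_{l-1}.$$

**Proposition 9** (proof in Appendix A.4). *For this class,*
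$$\mathcal R_{\mathcal S}(\Phi)\le\sqrt M+O\Big(\frac{\eta AR}B\sqrt{MP\ln(d+1)}\Big).$$

For $A=R$, the heads include the mean classifiers. Theorem 3 then gives
$$\widetilde L_{sup}(\widehat f)\le\inf_{f\in\mathcal F}\widetilde L^\mu_{sup}(f)+O(M^{-1/2})$$
on every fixed problem. This is the rate of (1), with the supervised risk in place of the surrogate.

## 6 Lower Bounds

### 6.1 Width of the Representation

We first recall what happens without an attack. The next fact is essentially known (Lee et al., 2021; Tosh et al., 2021).

**Proposition 10** (proof in Appendix A.5). *If $\mathcal U(x)=\{x\}$, the law of a similar pair determines a representation of dimension at most $C$ whose linear heads attain the Bayes classification error on every task.*

Under attack this fails by an exponential factor. For an integer $D\ge1$, let
$$e_D=\inf_{a>0}\big[\mathbb P(\chi^2_{2D+1}\le a^2)+\mathbb P(\chi_1^2>a^2)\big].$$
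Taking $a=1$ gives $e_1<0.52$. Taking $a^2=D$ shows that $e_D\to0$.

**Theorem 11** (proof in Appendix A.6). *Fix integers $s\ge2$, $D\ge1$ and numbers $\epsilon,\beta\in(0,1)$. Use binary tasks, the hinge loss and the $\ell_\infty$ attack of radius $\epsilon$. There is $\omega>0$ such that, for all large integers $\nu$ and $C=2^{\nu Ds}$, there exist $m\ge\exp(\omega C^{1/(Ds)})$ and a finite family of models on $[0,1]^m$, each with $C$ equally likely classes, satisfying the following.*

1. *An $s$-block has the same law in all the models.*
2. *In each model, some coordinate projection $f:\mathbb R^m\to\mathbb R^C$ has $\widetilde L_{sup}(f)\le e_D+2\epsilon+\beta$. Heads whose rows are standard basis vectors achieve this bound.*
3. *For every measurable $g:\mathbb R^m\to\mathbb R^n$ with $1\le n\le\omega m/\ln m$, the average of $\widetilde L_{sup}(g)$ over the family is at least $1-\beta$. The average robust classification error of its best linear heads is at least $(1-\beta)/2$.*

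**Remark 12.** By part 1, the output of a learner has the same law in all the models. So any learner of width at most $\omega m/\ln m$ has expected risk at least $1-\beta$ in one of them, however many blocks and negatives it receives. The zero map has risk 1.

For pairs and $D=1$, excess risk below $0.4$ therefore requires width $\exp(\Omega(\sqrt C))$ when $\epsilon$ and $\beta$ are small. For large $D$, the comparator is almost perfect while every narrow representation is at chance level on average. The comparators lie in the linear class of §5.1 with $n=C$ and $w=A=1$. In particular, (4) cannot hold in general for a learner that returns one member of $\mathcal F$.

### 6.2 Numbers of Labels and Pairs

The next bounds hold already without an attack. The domain is $\{1,\dots,K\}\times\{\pm1\}$, the class $\mathcal F$ consists of all $\pm1$-valued functions, the only head is $(1,-1)^T$, and $\ell(v)=\mathbf 1[v\le0]$. The learner sees the unlabeled data and $M_0$ labeled examples from a random binary task. It may return any classifier.

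**Proposition 13** (proof in Appendix A.7).

*(a) Fix $t\ge1$, and let $C=2^{\nu t}$ and $K=C^{1/t}-1$ with $\nu$ large. If $M_0\le K/4$, every learner has expected excess risk at least $1/8$ in some model with $C$ equally likely classes, whatever the number of $2t$-blocks.*

*(b) Given $M$ pairs and any number of negatives, every learner has expected excess risk at least*
$$\frac14\min\Big\{\frac12,\ \Big(\frac K{24M}\Big)^{1/4},\ \Big(\frac K{12M_0}\Big)^{1/2}\Big\}$$
*in some model with two equally likely classes.*

For fixed $t$, part (a) matches the number of labels given by Theorem 6 and Corollary 5, up to logarithms. In part (b), $\Delta_2=O(\sqrt{K/M})$ for fixed $\delta$. Thus the order $\sqrt{\Delta_2}$ cannot be improved unless the labels alone suffice to reach that accuracy.

## 7 Conclusion

Unlabeled pairs suffice to learn a representation that competes with supervised adversarial training on every downstream task. The complexity of the hypothesis class is paid for entirely in unlabeled data. In the worst case the representation must be very wide, which is not so for classification without an attack. For pairs and binary tasks, the logarithm of the required width lies between $\Omega(\sqrt C)$ and $\widetilde O(C)$. We leave the exact exponent open, as well as the design of efficient algorithms.

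## Appendix A. Proofs

### A.1 Proof of Lemma 2

Let $\mathcal P$ be the class of products $\prod_i\phi_i(x_i)$. The product map is $\sqrt s$-Lipschitz on $[0,1]^s$ in the Euclidean norm. The vector contraction inequality (Maurer, 2016) states that, for an $L$-Lipschitz map $h$,
$$\mathbb E\sup_v\sum_j\sigma_jh(v_j)\le\sqrt2L\,\mathbb E\sup_v\sum_{j,i}\sigma_{ji}v_{ji}.$$
Hence the unnormalized empirical Rademacher complexity of $\mathcal P$ is at most $s\sqrt{2s}\,\mathcal R_{\mathcal S}(\Phi)$.

For a $[0,1]$-valued class with such complexity $\mathcal R$, with probability at least $1-\delta/2$ every mean exceeds its empirical mean by at most $2\mathcal R/M+3\sqrt{\ln(4/\delta)/(2M)}$ (Mohri et al., 2018, Theorem 3.3). Apply this to $\mathcal P$ and to $1-\mathcal P$, which have equal complexity. ∎

### A.2 Proofs of Theorem 3 and Corollary 5

Call $a_\phi=(\mathcal D_c\phi)_c\in[0,1]^C$ the *profile* of $\phi$, and write $a_{\theta,y}$ for the profile of $\phi_{\theta,y}$. With $\langle a,a'\rangle_\rho=\sum_c\rho_ca_ca'_c$, we have $\mathsf E[\phi,\psi]=\langle a_\phi,a_\psi\rangle_\rho$. Define
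$$\|a\|_*=\sup_{\psi\in\Phi}|\langle a,a_\psi\rangle_\rho|.$$
Then $\|a\|_*\le\|a\|_\infty$. Moreover, $\|\cdot\|_*$ is a norm on the span of the profiles, because a vector in that span that is orthogonal to all profiles is zero. The span is finite-dimensional, so there is a finite $\kappa$ with $\|a\|_\infty\le\kappa\|a\|_*$ on it.

Put $\operatorname{dist}(\theta,\theta')=\max_y\|a_{\theta,y}-a_{\theta',y}\|_*$. We work on the event of Lemma 2, where $|\widehat{\operatorname{dist}}-\operatorname{dist}|\le2\Delta$.

*Size.* Distinct members of the list have $\operatorname{dist}>\Delta$. Their vectors $(a_{\theta,y})_y\in[0,1]^{(k+1)C}$ are therefore more than $\Delta$ apart in the sup-norm. Partition this cube into $\lceil1/\Delta\rceil^{(k+1)C}$ cells of side at most $\Delta$. Each cell contains at most one of the vectors.

*Risk.* Fix $\theta\in\Theta$. Since the loop has stopped, some $\theta_i$ has $\operatorname{dist}(\theta,\theta_i)\le5\Delta$. Fix $y$, and let $a=a_{\theta,y}$ and $a'=a_{\theta_i,y}$. Both are profiles, so for every class $c$,
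$$\rho_c(a_c-a'_c)^2\le\langle a-a',a\rangle_\rho-\langle a-a',a'\rangle_\rho\le2\|a-a'\|_*\le10\Delta.$$
Also $|a_c-a'_c|\le5\kappa\Delta$. Take $c=c_y$, multiply the resulting bound on $|a_c-a'_c|$ by $B\pi_y$, and sum over $y$. Taking the infimum over $\theta$ gives the second inequality of (3). For the first, use the head that equals $W_i$ on the $i$th component of $\widehat f$ and is zero elsewhere.

In a random binary task, each $c_y$ equals $c$ with probability $\rho_c(1-\rho_c)/(1-\tau)\le\rho_c/(1-\tau)$. Since $\sum_c\sqrt{\rho_c}\le\sqrt C$, averaging (3) gives (4).

For Corollary 5, Hoeffding's inequality and a union bound show that, with probability at least $1-\delta$, all $N$ empirical risks are within $B\sqrt{\ln(2N/\delta)/(2M_0)}$ of their means. The empirical minimizer loses at most twice this amount. ∎

### A.3 Proof of Theorem 6

Work on the event of Lemma 2. For $H$ of degree at most $t$,
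$$\mathsf E[H^2]=\sum_c\rho_cH(\mathcal D_c)^2,\qquad|\widehat{\mathsf E}[H^2]-\mathsf E[H^2]|\le\Delta_{2t}|H|^2.$$
It follows that every $\mathcal D_c$ is plausible. With $\xi=\sqrt{2\Delta_{2t}/\rho_0}$, it also follows that every plausible $\lambda$ satisfies
$$|H(\lambda)|\le\xi|H|\quad\text{whenever }\deg H\le t\text{ and }H(\mathcal D_c)=0\text{ for all }c.\tag{5}$$
Put $g=\gamma/(4C)$. The hypothesis of the theorem says that
$$\xi\le(g/8)^t/\sqrt{10C}.\tag{6}$$

*Risk.* By maximality, each $\mathcal D_{c_y}$ is within $\gamma$ of some $\lambda_y\in\Lambda$. For every $\theta$, the list contains a $\theta_i$ with $|\lambda_y(\phi_{\theta,y})-\lambda_y(\phi_{\theta_i,y})|\le\gamma$ for all $y$. Hence $|\mathcal D_{c_y}\phi_{\theta,y}-\mathcal D_{c_y}\phi_{\theta_i,y}|\le3\gamma$, which proves the risk bound.

Since $N\le(|\Lambda|\lceil1/\gamma\rceil)^{k+1}$, it remains to bound $|\Lambda|$.

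*Step 1: reduction to at most $C$ coordinates.* Let the profiles span a space of dimension $r\le C$. Choose $\phi_1,\dots,\phi_r$ so that the absolute determinant of their profiles, in a fixed basis of that space, is at least half its supremum. This is an approximate barycentric spanner (Awerbuch and Kleinberg, 2008). By Cramer's rule, every profile can be written as $a_\phi=\sum_i\alpha_ia_{\phi_i}$ with $|\alpha_i|\le2$.

Apply (5) to $X_\phi-\sum_i\alpha_iX_{\phi_i}$, whose coefficient sum is at most $3C$. For distinct $\lambda,\lambda'\in\Lambda$, this gives
$$\gamma<\sup_\phi|\lambda(\phi)-\lambda'(\phi)|\le2C\max_i|\lambda(\phi_i)-\lambda'(\phi_i)|+6C\xi.$$
By (6), $6C\xi\le\gamma/2$. So the maximum exceeds $g$.

Let $q=\lceil8t\sqrt{C+1}/g\rceil$ and round each $\lambda(\phi_i)$ to the nearest multiple of $1/q$. This maps $\Lambda$ injectively to a set $\Lambda'$ of grid vectors, any two of which differ by at least $g/2$ in some coordinate.

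A *box* is a set $I\subseteq\{1,\dots,r\}$ together with grid values $u_i,v_i$ satisfying $v_i-u_i\ge g/2$ for $i\in I$. Its dimension is $|I|$. A set of grid vectors *realizes* the box if every point of $\prod_{i\in I}\{u_i,v_i\}$ is the restriction of one of its members.

*Step 2: $\Lambda'$ realizes no box of dimension $n_0=\lceil t(C+1)^{1/t}\rceil$ or more.* Otherwise it realizes one of dimension exactly $n_0$. For $i\in I$, put
$$Y_i=\frac{2X_{\phi_i}-u_i-v_i}{v_i-u_i},\qquad\text{so that }|Y_i|\le8/g.$$
Since $\binom{n_0}t\ge(n_0/t)^t\ge C+1$, we can choose $C+1$ distinct $t$-subsets $J$ of $I$. Vanishing at all $\mathcal D_c$ imposes $C$ linear conditions. So there is a polynomial
$$H=\sum_J\alpha_J\prod_{i\in J}Y_i,\qquad\sum_J\alpha_J^2=1,$$
that vanishes at every $\mathcal D_c$. We have $\sum_J|\alpha_J|\le\sqrt{C+1}$. By (5) and (6), every $\lambda\in\Lambda$ satisfies
$$|H(\lambda)|\le\xi\sqrt{C+1}\,(8/g)^t\le\sqrt{(C+1)/(10C)}<1/2.$$

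On the other hand, Parseval's identity gives signs $\varepsilon_i$ with $|\sum_J\alpha_J\prod_{i\in J}\varepsilon_i|\ge1$. Let $\lambda\in\Lambda$ round to the corresponding corner of the box. Then
$$|Y_i(\lambda)-\varepsilon_i|\le\zeta:=\frac2{qg}\le\frac1{4t\sqrt{C+1}}.$$
Each product of $t$ factors differs from its value at the corner by at most $(1+\zeta)^t-1\le2t\zeta$. Hence $|H(\lambda)|\ge1-2t\zeta\sqrt{C+1}\ge1/2$, a contradiction.

*Step 3: counting.* This step adapts an argument of Alon et al. (1997). There are at most $G=C(q+1)^2$ triples $(i,u_i,v_i)$. We claim that any subset of $\Lambda'$ with at least $(2G)^j$ members realizes at least $2^j$ boxes. For $j=0$, it realizes the empty box.

For $j\ge1$, form $(2G)^j/2$ disjoint pairs. Assign to each pair a triple $(i,u,v)$ that records a coordinate where its members differ by at least $g/2$, and their values there. At least $(2G)^{j-1}$ pairs share one triple. This gives two subsets of at least that size, on which coordinate $i$ is constantly $u$ and constantly $v$, respectively. By induction each realizes at least $2^{j-1}$ boxes, none of which uses coordinate $i$. The whole set realizes all these boxes. For every box common to both subsets, it also realizes the extension by $(i,u,v)$. This proves the claim.

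There are at most $G^{n_0}$ boxes of dimension less than $n_0$. By Step 2, $|\Lambda|\ge(2G)^j$ therefore implies $j\le n_0\log_2G$. Thus $\ln|\Lambda|=O(n_0\ln^2G)$, which gives the bound on $\ln N$.

*The linearly independent case.* There are linear forms $H_c$ with $H_c(\mathcal D_{c'})=\mathbf 1[c=c']$. Let $A_0=\max\{1,\max_c|H_c|\}$, and suppose $\Delta_{2t}$ is so small that $8CA_0\xi\le\gamma$.

Let $\lambda$ be plausible. Applying (5) to $\sum_cH_c-1$ shows that $H_c(\lambda)\ge1/(2C)$ for some $c$. Applying (5) to the quadratic $H_c\cdot(X_\phi-\mathcal D_c\phi)$ then gives
$$|\lambda(\phi)-\mathcal D_c\phi|\le4CA_0\xi\le\gamma/2\qquad\text{for all }\phi.$$
So every plausible map is within $\gamma/2$ of a true class, and $|\Lambda|\le C$. ∎

### A.4 Proofs of Propositions 8 and 9

Adding the constant function to a class containing $\phi_0$ raises its complexity by at most $\mathbb E|\sum_j\sigma_j(1-\phi_0(x_j))|\le\sqrt M$. It remains to treat the functions $\phi_{\theta,y}$.

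*Linear class.* As in Yin et al. (2019), $B\phi_{\theta,y}(x)=\ell(v^Tx-\epsilon\|v\|_1)$ for some $v$ with $\|v\|_1\le2Aw$. Scalar contraction bounds the complexity of these functions by
$$2\eta Aw\Big(\mathbb E\Big\|\sum_j\sigma_jx_j\Big\|_\infty+\epsilon\,\mathbb E\Big|\sum_j\sigma_j\Big|\Big)\le2\eta Aw\big(\sqrt{2\ln(2m)}+\epsilon\big)\sqrt M.$$

*Networks.* We use the parameter cover of Zou and Liu (2023). We have $\|f(x')\|_2\le R$, and replacing the layers one at a time gives
$$\|f(x')-f'(x')\|_2\le R\sum_l\|U_l-U_l'\|_F/M_l.$$
Cover the ball of each layer, and of each row of the head, at relative radius $u/(d+1)$. This yields a sup-norm cover of $\{B\phi_{\theta,y}\}$ with radius $2\eta ARu$ and size at most $(k+1)(1+2(d+1)/u)^P$. All these functions are within $2\eta AR$ of the constant $\ell(0)$. Dudley's entropy integral over $u\in(0,1]$ gives $O(\eta AR\sqrt{MP\ln(d+1)})$. ∎

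### A.5 Proof of Proposition 10

Let $\mathcal D=\sum_c\rho_c\mathcal D_c$ and $p_c=d\mathcal D_c/d\mathcal D$. The pair law determines the operator $\psi\mapsto\mathbb E[\psi(x^+)\mid x]$ on $L_2(\mathcal D)$. This operator equals $\sum_c\rho_c\,p_c\otimes p_c$, so its range is the span of the $p_c$. Take a basis of the range as the representation. The Bayes classifier maximizes $\pi_yp_{c_y}(x)$, and these scores are linear in that basis. ∎

### A.6 Proof of Theorem 11

We use the following standard fact about dual BCH codes. Independence is shown in Alon et al. (1986), and the inner product bound is that of Carlitz and Uchiyama (1957).

**Fact 14.** *Fix $j\ge1$ and let $K=2^\nu-1$ with $\nu$ large. There is $V\subseteq\{\pm1\}^K$ of size $2^{\nu j}$ such that a uniform element of $V$ has $2j$-wise independent uniform coordinates, and $|\langle v,v'\rangle|\le(2j-2)\sqrt{K+1}+1$ for distinct $v,v'\in V$.*

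*Construction.* Choose $a,\zeta>0$ with
$$\mathbb P\big(\chi^2_{2D+1}\le(a+\zeta)^2\big)+\mathbb P(\chi_1^2>a^2)\le e_D+\beta/4.$$
Put
$$F(z)=\min\{1,(|z|-a)_+/\zeta\},\qquad\alpha=\frac{\beta\zeta\epsilon}{4\sqrt{2D+2}}.$$
Take $V$ from Fact 14 with $j=Ds$, so that $|V|=C$. Let $J=\lfloor e^{\alpha^2K/8}\rfloor$ and $m=JC$. For $b_1,\dots,b_J\in\{\pm1\}^K$, let
$$Q_l=\{b_l\odot v/\sqrt K:v\in V\},\qquad Q=\bigcup_lQ_l,$$
where $\odot$ is the coordinatewise product.

For large $\nu$, we can choose the $b_l$ so that any two of these $m$ unit vectors have inner product at most $\alpha$ in absolute value. Within one $Q_l$, this follows from Fact 14. For independent uniform $b_l$, Hoeffding's inequality bounds the probability of a failure across different sets by
$$m^2e^{-\alpha^2K/2}\le C^2e^{-\alpha^2K/4}<1.$$
Since $K+1=C^{1/(Ds)}$, the dimension $m$ is as large as claimed when $\omega$ is small.

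Index the input coordinates by $Q$. Given $u\in\mathbb R^K$, generate
$$y_r=F(\langle r,u\rangle)+\xi_r\quad(r\in Q),\qquad x=\operatorname{clip}(y).$$
The $\xi_r$ are independent centered Laplace variables with $\mathbb E|\xi_r|=\beta/4$, and $\operatorname{clip}$ projects each coordinate onto $[0,1]$. Let $\mathbb P_0$ be the law obtained from $u\sim N(0,I_K)$.

Model $l$ has one class for each $q\in Q_l$. In class $q$, the density of $u$ relative to $N(0,I_K)$ is $\langle q,u\rangle^{2D}/(2D-1)!!$. Thus $z=\langle q,u\rangle$ satisfies $z^2\sim\chi^2_{2D+1}$, and the component of $u$ orthogonal to $q$ is an independent standard Gaussian.

*Part 1.* In model $l$, the hidden vectors $u_1,\dots,u_s$ of a block have relative density proportional to
$$\frac1C\sum_{q\in Q_l}\prod_{i=1}^s\langle q,u_i\rangle^{2D}.$$
The summand has degree $2Ds$ in $q$. By $2Ds$-wise independence, the average does not depend on $l$. The rule that generates $x$ from $u$ does not depend on $l$ either.

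*A coupling.* In class $q$, draw an independent $z'\sim N(0,1)$ and put $u'=u+(z'-z)q$. Then $u'$ is standard Gaussian and independent of $z$. For all $r\ne q$,
$$|F(\langle r,u'\rangle)-F(\langle r,u\rangle)|\le\alpha|z-z'|/\zeta=:T,\qquad\mathbb ET\le\alpha\sqrt{2D+2}/\zeta=\beta\epsilon/4.\tag{7}$$

*Part 2.* In model $l$, take $f(x)=(x_r)_{r\in Q_l}$. On the task $(q,q')$, use the scores $x_q$ and $x_{q'}$. The adversarial hinge loss in class $q$ is at most $1-x_q+x_{q'}+2\epsilon$. We have $|x_r-F(\langle r,u\rangle)|\le|\xi_r|$. By (7), the mean loss is therefore at most
$$\mathbb E[1-F(z)]+\mathbb EF(\langle q',u'\rangle)+\beta/4+\beta/2+2\epsilon\le e_D+\beta+2\epsilon.$$
The class $q'$ is symmetric.

*Part 3: the attack.* In class $q$, the attacker keeps coordinate $q$ and removes the signal from all other coordinates. It sets
$$\widetilde y_q=y_q,\qquad\widetilde y_r=F(\langle r,u'\rangle)+\xi_r\quad(r\ne q),\qquad\widetilde x=\operatorname{clip}(\widetilde y).$$
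By (7) and Markov's inequality, $\|\widetilde x-x\|_\infty\le\epsilon$ except with probability $\beta/4$. Let $\widetilde{\mathbb P}_q$ be the law of $\widetilde x$.

Let $h$ be a $\{0,1\}$-valued function of the input. Define $p(u)=\mathbb P_0(h=1\mid u)$ and $p(u,y_q)=\mathbb P_0(h=1\mid u,y_q)$. The tuple $(u',(\widetilde y_r)_{r\ne q})$ has its $\mathbb P_0$ law, and $\widetilde y_q=F(z)+\xi_q$ is independent of it. Two of our Laplace densities with centers in $[0,1]$ have ratio at most $e^{4/\beta}$. Pinsker's and Jensen's inequalities now give
$$|\widetilde{\mathbb P}_q(h=1)-\mathbb P_0(h=1)|\le e^{4/\beta}\,\mathbb E_0|p(u,y_q)-p(u)|\le e^{4/\beta}\sqrt{I(h;y_q\mid u)/2},\tag{8}$$
where mutual information is computed under $\mathbb P_0$.

*Part 3: a narrow representation ignores most coordinates.* Fix $g$ and a head for every ordered task $(q,q')$ of every model. Let $v_{qq'}(x)=w_{qq'}^Tg(x)$ be the resulting score difference. For a threshold $b\in\mathbb R$, put $h_{qq'}=\mathbf 1[v_{qq'}>b]$, and let $Z(x)$ be the vector of all these bits.

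There are fewer than $m^2$ bits. They record which of the fixed points $(w_{qq'},b)$ lie in the open homogeneous halfspace with normal $(g(x),-1)$. Such halfspaces have VC dimension at most $n+1$. By Sauer's lemma, $Z$ takes at most $m^{2(n+1)}$ values. Under $\mathbb P_0$, the $y_r$ are independent given $u$, so
$$\sum_{r\in Q}I(Z;y_r\mid u)\le I(Z;y\mid u)\le2(n+1)\ln m.$$

Choose a model and a task uniformly. Each of $q,q'$ is then uniform on $Q$, and $h_{qq'}$ is a function of $Z$. For either class, the average of the right side of (8) with $h=h_{qq'}$ is thus at most
$$e^{4/\beta}\sqrt{(n+1)\ln m/m}\le e^{4/\beta}\sqrt{2\omega}\le\beta/4,$$
provided $\omega$ is small. Hence, for every $b$,
$$\operatorname{avg}\big[\widetilde{\mathbb P}_q(v_{qq'}\le b)+\widetilde{\mathbb P}_{q'}(v_{qq'}>b)\big]\ge1-\beta/2.\tag{9}$$

Take $b=0$ and subtract the probability that the attack exceeds its budget. The average robust classification error is at least $\frac12(1-\beta/2)-\beta/4=(1-\beta)/2$.

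For the hinge loss, let $b$ be uniform on $[-1,1]$. Then $(1-v)_+\ge2\mathbb P_b(v\le b)$ and $(1+v)_+\ge2\mathbb P_b(v>b)$. These lower bounds are at most 2, so the event that the attack exceeds its budget costs at most $\beta/2$. Averaging (9) over $b$ gives average risk at least $1-\beta$. The heads were arbitrary, which completes the proof. ∎

### A.7 Proof of Proposition 13

*(a)* Take $V$ from Fact 14 with $j=t$, and draw $a$ uniformly from $\{\pm1\}^K$. For $v\in V$, let $\mathcal D_v$ be uniform on $\{(i,a_iv_i):i\le K\}$. By $2t$-wise independence, the law of a $2t$-block does not depend on $a$.

On the task $(v,v')$, the classifier $f(i,z)=za_iv_i$ errs only in class $v'$, at indices with $v_i=v_i'$. Distinct random elements of $V$ agree at a given index with probability at most $1/2$. So $\mathrm{OPT}\le1/4$.

Condition on $v,v'$ and all the data. If an index $i$ occurs in no labeled example, then $a_i$ is still uniform. A test point with that index is then independent of its label. The expected error is therefore at least $\frac12(1-M_0/K)\ge3/8$. Some fixed $a$ gives the claim.

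*(b)* Let $\gamma$ be the minimum in the statement. For uniform $a\in\{\pm1\}^K$, put
$$\mathcal D_\pm(i,z)=\frac{1\pm\gamma a_iz}{2K}.$$
Negatives are uniform and carry no information about $a$. In a pair, the indices $i,i'$ are uniform and the first sign is uniform. The product of the two signs is independent of the first sign and has conditional mean $\gamma^2a_ia_{i'}$.

Signs with means $u$ and $-u$ have Kullback–Leibler divergence $u\ln\frac{1+u}{1-u}\le3u^2$ for $0\le u\le1/2$. Flipping one $a_i$ therefore changes the law of all the data by divergence at most
$$(6M\gamma^4+3M_0\gamma^2)/K\le1/2.$$
By Pinsker's inequality, the total variation distance is at most $1/2$. At each point $(i,z)$, the learner thus disagrees with the Bayes label $a_iz$ with probability at least $1/4$. The Bayes classifier belongs to $\mathcal F$, and a disagreement has conditional excess error $\gamma$. The expected excess risk is at least $\gamma/4$. ∎
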